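\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\rect}{\operatorname{rect}}

\title{On counting the response regions of deep rectifier networks\\ by reading one slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the lower bound of Pascanu, Mont\'ufar and
Bengio, by which a rectifier network with $n_0$ inputs and hidden layers of
widths $n_1,\ldots,n_k$ can have
$\big(\prod_{i<k}\lfloor n_i/n_0\rfloor\big)\sum_{j\le n_0}\binom{n_k}{j}$
regions of linearity. We write down a network with one output in which a single
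partial derivative lists, in binary, the active units of the last layer. The
regions are then counted by decoding. The proof needs no theorem on hyperplane
arrangements, no general position and no generic weights, and it shows that the
counted regions carry pairwise different affine functions. It applies to all
widths except when $n_0=n_k=1$. In that case we show that the published bound
is false in general for regions of linearity, and we prove it for activation
regions.
\end{abstract}

\section{Introduction}

One explanation for the usefulness of depth is that a computation made in a late
layer is repeated on all inputs that the earlier layers have merged. For
rectifier networks the effect can be measured, since their functions are
piecewise affine and the pieces can be counted. \citet[Theorem~1]{PMB} state
that $n_0$ inputs and hidden layers of widths $n_1,\ldots,n_k$ suffice for at
least
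\begin{equation}\label{eq:bound}
P\cdot N \ \text{ regions},\qquad\text{where}\quad
P=\prod_{i=1}^{k-1}\left\lfloor\frac{n_i}{n_0}\right\rfloor,\qquad
N=\sum_{j=0}^{n_0}\binom{n_k}{j}.
\end{equation}
Their argument builds an arrangement of lines tangent to growing circles, and
maps selected regions of it over a common ball.

The simplest earlier argument that we know, and the work closest to ours, is due
to \citet{MPCB}. They fold each input coordinate with a zigzag function, which
also improves $P$ to $P^{n_0}$. Zigzags are likewise the basis of the bounds of
\citet{Telgarsky}, \citet{Chen}, \citet{Arora} and \citet{Serra}. After the
folding, a complete proof along these lines has three more tasks. The regions of
the last layer must be counted, for which one takes hyperplanes in general
position and invokes the theorem of \citet{Zaslavsky}. The output unit must not
erase any boundary, for which one takes generic output weights
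\citep[Lemma~2]{PMB}. Finally, different copies of a region must not merge. This
last point is a real obstacle: we will see that \eqref{eq:bound} fails for
$(n_0,n_1,n_2)=(1,6,1)$.

The present note replaces all three tasks by the computation of one slope. For
the last hidden layer, we read the input as the coefficient vector of a
polynomial, and let unit $j$ test the sign of that polynomial at $j$. Prescribing
at most $n_0$ roots gives $N$ activation patterns. We weight the units so that
unit $j$, when active, adds $2^j$ to the slope in the first coordinate. The
pattern can then be read off the slope.

The other layers fold only the first coordinate. This multiplies the slope by a
constant, up to sign, so the pattern can still be read. The copies of one pattern
have different formulas because an affine function of one variable with nonzero
slope takes each value only once.

Several ingredients are borrowed. Replicating the last layer is the idea of
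\citet{PMB}, and the zigzag is that of \citet{MPCB}. Sign changes of polynomials
are the classical description of the cells of a cyclic arrangement
\citep[see][]{Ziegler,Bjorner}. For one input, \citet{Chen} observed that a
rectifier erases the breakpoints below zero, and kept them by using units of
opposite orientation. Our contribution is the explicit layer~\eqref{eq:g} and the
count by decoding. No cited result is used in the proofs.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:one} constructs
the last layer, and Section~\ref{sec:many} proves the main result,
Theorem~\ref{thm:main}. Section~\ref{sec:special}, which that proof does not
need, treats wide last layers and the exceptional case $n_0=n_k=1$.
Section~\ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[j]=\{1,\ldots,j\}$ and $\rect(s)=\max\{0,s\}$, and $\partial_i$ for
the derivative in the $i$-th coordinate.

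\begin{definition}
The class $\Fcal_{(n_0,n_1,\ldots,n_k,n_{k+1})}$ consists of the functions
$T_{k+1}\circ\rect\circ\, T_k\circ\cdots\circ\rect\circ\, T_1$, where
$T_i\colon\R^{n_{i-1}}\to\R^{n_i}$ is affine and $\rect$ acts on each coordinate.
A \emph{region of linearity}, or \emph{response region}, of such a function $f$
is a set that is maximal among the connected open sets on which $f$ is affine.
If $f$ agrees with an affine function $L$ near a point $x$, we call $L$ the
\emph{piece} of $f$ at $x$.
\end{definition}

Two immediate consequences of the definition will be used. The first lets us
count formulas instead of sets.

\begin{lemma}\label{lem:pieces}
A function has at least as many regions of linearity as it has distinct pieces.
\end{lemma}

\begin{proof}
An affine function is determined by its values on a nonempty open set. Hence,
for a piece $L$, any connected component of the interior of $\{f=L\}$ is a region
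of linearity, and this region determines $L$.
\end{proof}

\begin{lemma}\label{lem:combine}
Running networks of equal depth side by side adds their widths. Composing
networks concatenates their lists of hidden widths.
\end{lemma}

\begin{proof}
In the first case use block diagonal matrices. In the second, merge the two
consecutive affine maps.
\end{proof}

\section{One hidden layer}\label{sec:one}

Consider $d$ inputs and $m$ hidden units. For $y\in\R^d$ put
\begin{equation}\label{eq:g}
p_y(t)=-1+y_1t+\cdots+y_dt^d,\qquad
g(y)=\sum_{j=1}^m\frac{(-2)^j}{j}\,\rect\big((-1)^jp_y(j)\big).
\end{equation}
Each $p_y(j)$ is affine in $y$, so $g\in\Fcal_{(d,m,1)}$. Throughout, $S$ ranges
over the subsets of $[m]$ with at most $d$ elements. We define the point
$y^S\in\R^d$ by
\[
p_{y^S}(t)=-\prod_{s\in S}\Big(1-\frac{t}{s-1/2}\Big).
\]

\begin{proposition}\label{prop:slopes}
The function $g$ is affine near each $y^S$. The slopes $c_S=\partial_1g(y^S)$ are
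nonnegative and pairwise different, and $c_S>0$ unless $S=[m]$.
\end{proposition}

\begin{proof}
At $t=j$ no factor of the product vanishes, and the negative factors are those
with $s\le j$. So $(-1)^jp_{y^S}(j)$ is positive for $j$ in
\[
A_S=\big\{\,j\in[m] : |[j]\setminus S|\text{ is odd}\,\big\}
\]
and negative for the other $j$. Therefore, near $y^S$,
\begin{equation}\label{eq:local}
g(y)=\sum_{j\in A_S}\frac{2^j}{j}\,p_y(j),\qquad\text{and so}\qquad
c_S=\sum_{j\in A_S}2^j .
\end{equation}
The binary digits of $c_S$ give $A_S$. In turn $A_S$ gives $S$, because the
parity of $|[j]\setminus S|$ changes from $j-1$ to $j$ exactly when $j\notin S$.
If $S\ne[m]$, then the least $j\notin S$ lies in $A_S$, so $c_S>0$.
\end{proof}

\section{Multiple hidden layers}\label{sec:many}

For the earlier layers we need only the zigzag of \citet{MPCB}, in one variable.
By the \emph{$q$ parts} of an interval $J=(a,b)$ we mean the open intervals
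obtained by cutting it into $q$ equal lengths.

\begin{proposition}\label{prop:zigzag}
Let $q_1,\ldots,q_{k-1}$ be positive integers with product $Q$. Some
$\phi\in\Fcal_{(1,q_1,\ldots,q_{k-1},1)}$ maps each of the $Q$ parts of $J$
affinely onto $J$, and hence with slope $\pm Q$. If $Q=1$, it is the identity on
$J$.
\end{proposition}

\begin{proof}
Let $t_r=a+r(b-a)/q$. The function
\[
z_q(t)=a+q\rect(t-a)+2q\sum_{r=1}^{q-1}(-1)^r\rect(t-t_r)
\]
uses $q$ units, fixes $a$, and has slopes $q,-q,q,\ldots$ on the $q$ parts of
$J$. So it maps each part affinely onto $J$. Under composition the numbers of
parts multiply, so we can take $\phi=z_{q_{k-1}}\circ\cdots\circ z_{q_1}$ (the
identity if $k=1$).
\end{proof}

A small case shows how the two propositions work together.

\begin{example}
Take two inputs and hidden widths $4$ and $3$. For $d=2$ and $m=3$ the slopes are
\[
\begin{array}{c|ccccccc}
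S&\{3\}&\{1\}&\{2\}&\{1,2\}&\emptyset&\{1,3\}&\{2,3\}\\\hline
c_S&2&4&6&8&10&12&14
\end{array}
\]
and all coordinates of the points $y^S$ lie in $J=(-3,3)$. One unit of the first
layer carries $x_2$. The other three compute $z_3(x_1)$, whose formulas on $J$
are $3x_1+6$, $-3x_1$ and $3x_1-6$. The piece $4y_1+8y_2-2$ of $g$ at $y^{\{1\}}$
thus turns into
\[
12x_1+8x_2+22,\qquad -12x_1+8x_2-2,\qquad 12x_1+8x_2-26 .
\]
No other $S$ gives the slope $\pm12$. The seven sets yield $21$ different
pieces, where \eqref{eq:bound} asks for $14$.
\end{example}

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $n_0,\ldots,n_k$ be positive integers with
$(n_0,n_k)\neq(1,1)$. Some $f\in\Fcal_{(n_0,n_1,\ldots,n_k,1)}$ has at least
\[
PN=\left(\prod_{i=1}^{k-1}\left\lfloor\frac{n_i}{n_0}\right\rfloor\right)
\sum_{j=0}^{n_0}\binom{n_k}{j}
\]
distinct pieces, and therefore at least that many regions of linearity.
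\end{theorem}

\begin{proof}
Put $d=n_0$ and $m=n_k$, so that there are $N$ sets $S$. We may assume $n_i\ge d$
for all $i<k$, as otherwise $P=0$. Let $J$ be a bounded open interval containing
all coordinates of all $y^S$. Apply Proposition~\ref{prop:zigzag} to $x_1$ with
$q_i=n_i-d+1$, and to each other coordinate with all widths equal to $1$. By
Lemma~\ref{lem:combine} we get $f\in\Fcal_{(n_0,\ldots,n_k,1)}$ with
\[
f(x)=g\big(\phi(x_1),x_2,\ldots,x_d\big)\qquad\text{for }x\in J^d .
\]

For each $S$, each of the $Q$ parts of $J$ contains one $t$ with
$\phi(t)=y^S_1$. At the point $(t,y^S_2,\ldots,y^S_d)$ the function $f$ has a
piece $L$, and
\begin{equation}\label{eq:decode}
|\partial_1L|=Q\,c_S,\qquad L(t,y^S_2,\ldots,y^S_d)=g(y^S).
\end{equation}
Given $L$, the first equation determines $S$, by Proposition~\ref{prop:slopes}.
If $S\ne[m]$, then $\partial_1L\neq0$, and the second equation determines $t$. So
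every $S\neq[m]$ contributes $Q$ pieces of its own, and $S=[m]$, if it occurs,
contributes at least one more.

If $m>d$, then $[m]$ does not occur. We get $QN\ge PN$ pieces, since
$q_i\ge\lfloor n_i/d\rfloor$.

If $m\le d$, then $d\ge2$ by hypothesis, so
$q_i\ge d(\lfloor n_i/d\rfloor-1)+1\ge2\lfloor n_i/d\rfloor-1$. As
$(2u-1)(2v-1)\ge2uv-1$ for $u,v\ge1$, this gives $Q\ge2P-1$. Since $N\geq2$, the
number of pieces is at least
\[
(2P-1)(N-1)+1=PN+(P-1)(N-2)\ge PN .
\]
Lemma~\ref{lem:pieces} gives the statement about regions.
\end{proof}

Repeating the output unit gives the same bound for any number of outputs.

\section{Two special classes of deep models}\label{sec:special}

The first class consists of the models whose last hidden layer is wider than the
input. For these, the same function $g$ also yields the larger bound of
\citet{MPCB}. Taking all hidden widths equal to $2n_0$ recovers Theorem~2 of
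\citet{PMB}.

\begin{theorem}\label{thm:wide}
If $n_k>n_0$, then some $f\in\Fcal_{(n_0,\ldots,n_k,1)}$ has at least $P^{n_0}N$
regions of linearity.
\end{theorem}

\begin{proof}
Assume $P\geq1$ and keep $d$, $m$ and $J$ as above. Take $\phi$ with
$q_i=\lfloor n_i/d\rfloor$, and let $f(x)=g(\phi(x_1),\ldots,\phi(x_d))$, giving
spare units zero weights. For each $S$, each of the $P^d$ subcubes of $J^d$
contains one point that is folded to $y^S$. By \eqref{eq:local}, the piece $L$ at
this point satisfies
\[
|\partial_iL|=P\sum_{j\in A_S}2^jj^{i-1}>0\qquad\text{for all }i\in[d].
\]
Suppose that two such points lie in one region $R$. They have the same $S$,
since $|\partial_1L|=Pc_S$, so they lie in different subcubes. Being connected,
$R$ then meets a hyperplane $x_i=\tau$, where $\tau$ separates two parts of $J$.
But $\phi(\tau+\varepsilon)=\phi(\tau-\varepsilon)$ for small $\varepsilon$. As
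$R$ is open, this forces $\partial_iL=0$, a contradiction.
\end{proof}

The second class, $n_0=n_k=1$, is the one left out of Theorem~\ref{thm:main}. The
statements of \citet{PMB} and \citet{MPCB} include it, and for hidden widths
$(n,1)$ both give $2n$ regions of linearity. The next proposition shows that this
is impossible for $n\ge6$.

\begin{proposition}\label{prop:false}
For any number $r$ of outputs, a function in $\Fcal_{(1,n,1,r)}$ has at most
$(3n+5)/2$ regions of linearity.
\end{proposition}

\begin{proof}
The function is constant or has the same regions as $\rect(h)$, for some
$h\in\Fcal_{(1,n,1)}$. These regions are consecutive open intervals, and on each
of them $\rect(h)$ is either positive or identically zero. The breakpoints of $h$
cut the line into at most $n+1$ open intervals. Each of these meets at most one
positive region, so there are at most $n+1$ positive regions. Between two
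successive zero regions lie at least two positive ones, because an affine
function that vanishes at both ends of an interval vanishes on it. Hence there
are at most $(n+1)/2+1$ zero regions.
\end{proof}

The bound does hold in this class if the input space is divided according to the
\emph{activation pattern}, that is, the set of hidden units with positive value.

\begin{proposition}\label{prop:patterns}
For all positive $n_0,\ldots,n_k$, some network with these widths has at least
$PN$ activation patterns, each taken on a nonempty open set.
\end{proposition}

\begin{proof}
Use the network and the $QN\ge PN$ pairs $(S,t)$ from the proof of
Theorem~\ref{thm:main}. Their construction did not use the hypothesis on
$(n_0,n_k)$. At the corresponding points no rectifier has argument zero, so the
pattern is locally constant. The last layer shows $A_S$, and hence $S$. The
number of active units of $z_{q_i}$ shows which of the $q_i$ parts of $J$
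contains its argument. As $z_{q_i}$ is injective on each part, we recover $t$ by
working backwards from $y^S_1$.
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} consists of the sign of a product, a binary
expansion, a zigzag in one variable, and the two equations~\eqref{eq:decode}. Its
two propositions correspond to the two extreme cases of the theorem. For $k=1$
the theorem asks for $N$ regions from one layer, and for $n_0=1$ it asks that the
widths multiply along a line. All that the general case adds is
\eqref{eq:decode} and, for narrow last layers, one inequality.

Counting formulas also gives a stronger conclusion than counting regions.
\citet[Theorem~3.6]{Stargalla} compare six notions of linear region in current
use, and show that the number of distinct affine pieces is the smallest of the
six counts. Theorem~\ref{thm:main} therefore holds for each of them. Its
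hypothesis cannot be dropped, by Proposition~\ref{prop:false}, and it is not
needed for activation regions, by Proposition~\ref{prop:patterns}.

We have treated only the lower bound. To compare deep models with shallow ones,
one also needs the upper bound for a single hidden layer, for which hyperplane
arrangements remain the natural tool.

\end{document}
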